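# Dying ReLU and Input Dimension: Sharp Rates at Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network is born dead if it is a constant function at initialization. For a He-initialized network of width $N$ and depth $L$, the probability of this event is known to lie between $2^{-N^2}$ and $L2^{-N}$. Neither bound involves the input dimension $d$. We determine how the probability depends on $d$ at every fixed depth, up to constant factors in the exponent and outside narrow transition ranges of $d$. For $d\ge N$, its negative logarithm has order $N^2$, $N^{3/2}(\log N)^{1/2}$, $N^{6/5}(\log N)^{3/5}$, $N^{12/11}(\log N)^{7/11},\dots$ for $L=3,4,5,6,\dots$. For $d\le\sqrt N$, the order is $N$ times the $(L-3)$-fold iterated logarithm of $d$. In between, there are transitions at $d=N^{1/2},N^{3/4},N^{7/8},\dots$. The optimal order is attained when one abnormally large neuron in each layer suppresses the next layer. For $d\ge N$, we also show that conditioning on death forces large outlying singular values.

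## 1 Introduction

A ReLU neuron that outputs zero on every input passes no gradient. If a whole layer consists of such neurons, the network is constant, and gradient descent cannot make it nonconstant. Lu, Shin, Su and Karniadakis [1] called a network *born dead* when this happens at initialization. They proved that the born dead probability (BDP) tends to one with the depth $L$. For symmetric initializations of width $N$, they also proved that it is at most $1-(1-2^{-N})^{L-1}$, so it tends to zero at fixed depth as $N$ grows.

This upper bound follows a single input through the network, whereas a dead network must annihilate all inputs at once. For one-dimensional inputs, the lower bound in [1] shows that the difference affects only the constant in the exponent. Other explicit computations concern width two [2] or depth at most three [3], and in the deep case they also assume one-dimensional inputs. In higher dimension, the best lower bound we know is that of Rister and Rubin [4]. It asks for a weight matrix with only negative entries, and it has order $2^{-N^2}$ at fixed depth. Large deviation principles are available for wide Gaussian ReLU networks [5, 6], but they keep the input dimension fixed.

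We ask *how much protection against death the input dimension provides at a given depth*. A small example shows that the answer is not given by either known bound. Suppose the input dimension $d$ is at least $N$. The first hidden layer then maps the input space onto the nonnegative orthant. With two hidden layers, the network is dead only if the entire second weight matrix is nonpositive, so the BDP is exactly $2^{-N^2}$.

A third hidden layer allows a much cheaper event. Suppose that all weights entering one neuron of the second layer are about $\sqrt k$ standard deviations above zero. This has probability $e^{-O(Nk)}$. That neuron makes the outputs of the layer similar enough for the third layer to annihilate them with probability $e^{-O(N^2(\log N)/k)}$. The best choice of $k$ gives $e^{-O(N^{3/2}\sqrt{\log N})}$.

We prove that this order is optimal, including the logarithm, and we find the corresponding order at every depth. We also treat $d<N$, where iterated logarithms appear. For $d\ge N$, the single-input bound gives the wrong power of $N$ in the exponent at every fixed depth. It becomes correct up to logarithmic factors at depth about $\log_2\log N$.

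The proofs follow the Gaussian width of the set of reachable activations. Gaussian width was used to describe typical random ReLU layers in [7], and its square is a standard measure of the dimension of a cone [8]. Here we need its behavior on events of probability $e^{-Nk}$, where $k$ may be a power of $N$. The main step is a pair of matching one-layer estimates for such events.

Section 2 fixes the notation and Section 3 states the rates. Section 4 gives the one-layer estimates and a consequence for the weights of a dead network. Section 5 lists the rates at small depths, and Section 6 concludes. All proofs are in the appendices.

## 2 Mathematical setup

Let $\phi(t)=\max\{t,0\}$ act coordinatewise. For $L\ge3$, consider the architecture $(N_0,\dots,N_L)=(d,N,\dots,N,d_{\rm out})$ and the network
$$\mathcal N^1(x)=W^1x,\qquad \mathcal N^\ell(x)=W^\ell\phi(\mathcal N^{\ell-1}(x)),\quad 2\le \ell\le L.$$
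We use the He initialization [9]: the biases are zero, the weights are independent, and the entries of $W^\ell$ are centered normal with variance $2/N_{\ell-1}$. The domain $\mathcal D\subset\mathbb R^d$ is any set containing a ball centered at the origin. Let $\mathfrak J$ be the event that $\mathcal N^L$ is constant on $\mathcal D$. We study the *dying rate*
$$R=-\frac1N\log P(\mathfrak J).$$
The results of [1, 4] give
$$2^{-N^2}\le P(\mathfrak J)\le L2^{-N},\tag{2.1}$$
which leaves $R$ anywhere between a constant and $N$.

The matrices $G^\ell=\sqrt{N_{\ell-1}/2}\,W^\ell$ are standard Gaussian. Define closed, generally nonconvex, cones
$$K_0=\mathbb R^d,\qquad K_\ell=\phi(G^\ell K_{\ell-1}).$$
By homogeneity, $\mathfrak J$ is the event $G^LK_{L-1}=\{0\}$. Since $G^L$ is independent of $K_{L-1}$, we have $\mathfrak J=\{K_{L-1}=\{0\}\}$ almost surely, as in [1, Appendix A]. If $d\ge N$, then $K_1=\mathbb R^N_+$ almost surely.

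We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\|\cdot\|$ for the operator norm. The $i$-th row of $G$ is $G_i$, and $g$ is a standard Gaussian vector. For a bounded set $T$ and a cone $K$, put
$$w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle,\qquad \rho(T)=\sup_{x\in T}|x|,\qquad \delta(K)=w(K\cap B)^2 .$$
A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. Iterated logarithms are defined by $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\log(\log^{(i)}x)\}$.

The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. In Theorems 3.2, 4.1 and 4.2 the constants are absolute. Elsewhere they may depend on $L$ and on the parameter $\alpha$ of Theorem 3.3. We always assume $N\ge C$, with the same convention. The symbol $c_0$ denotes a fixed, sufficiently small absolute constant.

## 3 Dying rates and asymptotic properties

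We begin with inputs whose dimension is at least the width. For $L=3$ we saw that $R=N$.

**Theorem 3.1.** *Let $d\ge N$, $L\ge4$ and $q=2^{L-4}$. Then*
$$R\asymp\kappa:=\Big(N(\log N)^{2q-1}\Big)^{\frac1{3q-1}} .$$

*Proof.* See Appendix A. ∎

Each additional layer therefore roughly takes the square root of the rate. At the price of logarithmic factors, the estimate is uniform in the depth.

**Theorem 3.2.** *For all $d\ge N$ and $L\ge4$, with $q=2^{L-4}$,*
$$\exp\Big(-CL\,N^{1+\frac1{3q-1}}\log N\Big)\le P(\mathfrak J)\le 2L\exp\Big(-cN^{1+\frac1{3q-1}}\Big).$$
*Consequently, the smallest depth at which $R\le(\log N)^2$ is $\log_2\log N-\log_2\log\log N+O(1)$.*

*Proof.* See Appendix A. ∎

Next we let the input dimension be smaller than the width.

**Theorem 3.3.** *Let $L\ge3$ and $p=2^{L-3}$.*

*(a) If $1\le d\le\sqrt N$, then $R\asymp\log^{(L-3)}d$.*

*(b) Let $1\le j\le L-4$ and fix $\alpha>1-2^{-j}$. If $N^\alpha\le d\le N^{1-2^{-j-1}}$, then $R\asymp\log^{(L-3-j)}N$.*

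*(c) Fix $\alpha>1-1/p$. If $N^\alpha\le d\le c_0N$, then*
$$R\asymp\kappa':=\left(d^{\,p}\Big(\frac{\log N}{N}\Big)^{p-1}\right)^{\frac1{2p-1}} .$$

*Proof.* See Appendix B. ∎

For small $d$, each additional layer takes the logarithm of the rate. As $d$ passes $N^{1/2},N^{3/4},\dots$, these logarithms are removed one at a time, until the rate is polynomial. A further transition occurs between $d=c_0N$ and $d=N$. For $L\ge4$, the power of $N$ in $R$ changes there from $1/(4q-1)$ to $1/(3q-1)$.

## 4 One-layer analysis

In Theorems 4.1 and 4.2, $K\subset\mathbb R^N$ is a fixed closed cone, $G$ is an $N\times N$ standard Gaussian matrix, and $K'=\phi(GK)$. We apply them to the network by conditioning on the earlier layers.

### 4.1 Survival estimates

The first theorem limits how much a layer can shrink a cone, outside an event of probability about $e^{-Nk}$.

**Theorem 4.1.** *There are constants $c_1\in(0,1]$ and $C_1\ge1$ such that the following hold for every $k\ge1$.*

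*(i) $P(K'=\{0\})\le e^{-N\delta(K)/2}$.*

*(ii) If $288k\le\delta\le\delta(K)$, then with probability at least $1-2e^{-Nk}$,*
$$\|G\|^2\le16Nk\qquad\text{and}\qquad\delta(K')\ge \frac{c_1\log(ek)\,\delta^2}{Nk^2}\cdot\frac{16Nk}{\|G\|^2}.$$

*(iii) If $K=\mathbb R^N_+$ and $1\le k'\le k\le c_0N$, then with probability at least $1-e^{-Nk}$,*
$$\|G\|^2>16Nk'\qquad\text{or}\qquad\delta(K')\ge c_1N\log(ek')/k'.$$

*(iv) Suppose $K\cap B$ contains a $\rho$-separated set of $M$ points, where $0<\rho\le1$. Let $b=\lceil\exp(C_1k/\rho^2)\rceil$, and assume $b\log M\le N$. With probability at least $1-2e^{-Nk}$, the set $K'\cap B$ contains a $b^{-2}$-separated set of $\lceil M/b\rceil$ points.*

*(v) If $d\le N$, then almost surely $\delta(K_1)\ge d/8$, and $K_1\cap B$ contains a $\frac18$-separated set of $2^d$ points.*

*Proof.* See Appendix C. ∎

Part (ii) squares the relative dimension $\delta/N$ and produces the powers of two in Section 3. Part (iv) produces the iterated logarithms. Part (iii) uses the sparse vectors of the orthant and accounts for the different exponent when $d\ge N$.

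### 4.2 Inhibition by a single neuron

We call a compact set $V$ a *base* of $K$ if there is a unit vector $u$ such that
$$0\in V\subset u^\perp,\qquad K\subset\{t(u+v):t\ge0,\ v\in V\}.$$
In the next layer, the vector $Gu$ then acts as a bias common to all $v\in V$. We require this bias to be very large for one neuron and negative for all the others:
$$G_1u\ge\sqrt{Nk},\qquad G_iu\le-\sqrt k\quad(2\le i\le N).\tag{4.1}$$
The first neuron supplies the vector $u$ for the following layer, and the other neurons form a much smaller base.

**Theorem 4.2.** *(i) If $K$ has a base $V$, then $P(K'=\{0\})\ge\exp(-CN(1+w(V)^2))$.*

*(ii) Let $k\ge36$, and let $K$ have a base $V$ with $\rho(V)\le\rho$ and $w(V)\le w\le\sqrt{Nk}/20$. With probability at least $e^{-CNk}$, the cone $K'$ has a base $V'$ with the following properties. It is the image of $[0,1]\times V$ under a $(1+\rho)$-Lipschitz map, it satisfies $\rho(V')\le\rho$ and $w(V')\le w$, and*
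$$\rho(V')\le5\Big(\rho e^{-k/(8\rho^2)}+\frac w{\sqrt N}\Big),\tag{4.2}$$
$$w(V')^2\le\frac{4w^4\log N}{Nk^2}\qquad\text{if }k\ge16\rho^2\log N.\tag{4.3}$$

*(iii) If $K=\mathbb R^N_+$ and $\log N\le k\le N$, then with probability at least $e^{-CNk}$ the cone $K'$ has a base $V'$ with $\rho(V')\le C$ and $w(V')^2\le CN(\log N)/k$.*

*(iv) If $d\le c_0N$, then with probability at least $1/2$ the cone $K_1$ has a base $V_1$ that is a $12$-Lipschitz image of the unit ball of $\mathbb R^d$, with $\rho(V_1)\le12$ and $w(V_1)\le12\sqrt d$.*

*Proof.* See Appendix D. ∎

When $k$ is a power of $N$, the recursions in Theorem 4.1(ii) and in (4.3) agree up to a constant. This is why Theorem 3.1 determines the power of the logarithm as well.

### 4.3 The weights of a dead network

For $2\le\ell\le L-1$, a typical He matrix has $\|W^\ell\|\le2\sqrt2+o(1)$. The event (4.1) forces a singular value of order at least $\sqrt k$. Such outliers are in fact present in almost every dead network.

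**Theorem 4.3.** *In the setting of Theorem 3.1,*
$$P\Big(c\sqrt\kappa\le\|W^\ell\|\le C\sqrt\kappa\ \text{ for all }2\le\ell\le L-2\ \Big|\ \mathfrak J\Big)\ge1-e^{-N\kappa}.$$

*Proof.* See Appendix E. ∎

## 5 Examples

The table gives the order of $R$ at small depths, with $\lambda=\log N$. Each entry is a case of the results in Section 3.

| | $d\le\sqrt N$ | $d\approx N^{2/3}$ | $d\approx N^{4/5}$ | $d=\lfloor c_0N\rfloor$ | $d\ge N$ |
|---|---|---|---|---|---|
| $L=3$ | $d$ | $N^{2/3}$ | $N^{4/5}$ | $N$ | $N$ |
| $L=4$ | $\log^{(1)} d$ | $N^{1/9}\lambda^{1/3}$ | $N^{1/5}\lambda^{1/3}$ | $N^{1/3}\lambda^{1/3}$ | $N^{1/2}\lambda^{1/2}$ |
| $L=5$ | $\log^{(2)}d$ | $\lambda$ | $N^{1/35}\lambda^{3/7}$ | $N^{1/7}\lambda^{3/7}$ | $N^{1/5}\lambda^{3/5}$ |
| $L=6$ | $\log^{(3)}d$ | $\log\lambda$ | $\lambda$ | $N^{1/15}\lambda^{7/15}$ | $N^{1/11}\lambda^{7/11}$ |

For instance, when $L=4$ and $d\ge N$, the BDP is $\exp(-\Theta(N^{3/2}\sqrt{\log N}))$. Conditionally on death, $\|W^2\|\asymp(N\log N)^{1/4}$ with high probability.

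## 6 Conclusion

At fixed depth, the order of the dying rate depends strongly on the input dimension, and each added layer weakens that dependence. Depending on the regime, a layer replaces the rate by roughly its square root or by its logarithm. For $d\ge N$, about $\log_2\log N$ layers reduce the dependence to logarithmic factors.

The results concern Gaussian weights and zero biases. They do not identify the leading constants. They also do not give the exact order for $c_0N<d<N$, or within a factor $N^{o(1)}$ above the thresholds $N^{1-2^{-j}}$.

## A Proof of Theorems 3.1 and 3.2

Appendices A and B use Theorems 4.1 and 4.2, which are proved independently in Appendices C and D. Write $\lambda=\log N$. For $\theta,k>0$, the recursion $x_{i+1}=\theta x_i^2/(Nk^2)$ has the solution
$$\frac{x_i}k=x_0^{2^i}\Big(\frac\theta N\Big)^{2^i-1}k^{1-2^{i+1}}.\tag{A.1}$$

**Lemma A.1.** *Let $1\le\ell\le L-2$.*

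*(S) Let $k\ge1$, $\theta=c_1\log(ek)$ and $x_0\le N$. Suppose that $\delta(K_\ell)\ge x_0$ outside an event of probability at most $2(\ell-1)e^{-Nk}$. If $x_{L-2-\ell}\ge288k$, then $P(\mathfrak J)\le2Le^{-Nk}$.*

*(D) Let $k\ge36$, $\theta\ge4\lambda$ and $x_0\le Nk/400$. Suppose that, with probability at least $e^{-C\ell Nk}$, the cone $K_\ell$ has a base $V$ with $16\rho(V)^2\lambda\le k$ and $w(V)^2\le x_0$. If $x_{L-2-\ell}\le k$, then $R\le C'Lk$, where $C'$ depends only on $C$.*

*Proof.* In (S), the sequence $x_i$ is nonincreasing, because $\theta\le k$ and $x_0\le N$. All its terms up to $x_{L-2-\ell}$ are therefore at least $288k$. Apply Theorem 4.1(ii) to layers $\ell+1,\dots,L-2$, and Theorem 4.1(i) to layer $L-1$. The probabilities of the exceptional events sum to at most $2Le^{-Nk}$.

In (D), apply Theorem 4.2(ii) to layers $\ell+1,\dots,L-2$. Its hypotheses and the condition in (4.3) persist, since radius and width do not increase. This gives a base of $K_{L-2}$ with squared width at most $k$. Apply Theorem 4.2(i) and multiply the conditional probabilities. ∎

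Now let $d\ge N$, so that $K_1=\mathbb R^N_+$. We use the lemma with $\ell=2$ and $x_0=\theta N/k$. By (A.1),
$$\frac{x_{L-4}}k=\frac{N\theta^{2q-1}}{k^{3q-1}}.\tag{A.2}$$

*Upper bounds on $P(\mathfrak J)$.* Let $1\le k\le c_0N$ and $\theta=c_1\log(ek)$. Theorem 4.1(iii) with $k'=k$, together with the norm bound (C.1) below, gives $\delta(K_2)\ge x_0$ outside an event of probability $2e^{-Nk}$. Thus $P(\mathfrak J)\le2Le^{-Nk}$ whenever (A.2) is at least $288$.

For fixed $L$, take $k=a\kappa$. For large $N$ we have $\log(ek)\ge\lambda/(3q)$, so (A.2) is at least $(c_1/3q)^{2q-1}a^{1-3q}$. This exceeds $288$ for small $a$. Hence $R\ge c\kappa$.

For a bound uniform in $L$, take $k=(c_1/288)N^{1/(3q-1)}$. If $k\ge1$, then $\theta\ge c_1$ and (A.2) is at least $288$. If $k<1$, then (2.1) gives $P(\mathfrak J)\le Le^{-Nk/2}$. This proves the upper bound in Theorem 3.2.

*Lower bounds on $P(\mathfrak J)$.* Take $\theta=C_2\lambda$, where $C_2\ge4$ is at least the constant in Theorem 4.2(iii). Let $k=A\max\{\kappa,\lambda\}$ with a large absolute constant $A\ge C_2$. Since $\kappa\le\sqrt N\lambda$, we have $k\le N$ for large $N$, uniformly in $L$. Theorem 4.2(iii) provides the base required in (D), and (A.2) is at most $1$. Therefore
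$$R\le CL\max\{\kappa,\lambda\}\le CLN^{1/(3q-1)}\lambda .$$
For fixed $L$ and large $N$ we have $\kappa\ge\lambda$. This completes the proof of Theorem 3.1 and of the inequalities in Theorem 3.2.

*The critical depth.* At the smallest $L$ with $q\ge\lambda/\log\lambda$, we have $N^{1/(3q-1)}\le\sqrt\lambda$. Hence $R\le C\lambda^{3/2}\log\lambda\le\lambda^2$. At any smaller depth, $R\le\lambda^2$ forces $L\ge4$ and $N^{1/(3q-1)}\le C\lambda^2$, so $q\ge c\lambda/\log\lambda$. ∎

## B Proof of Theorem 3.3

Let $n=L-3$ be the number of layers strictly between the first and last hidden layers.

*Part (c).* Since $\alpha p>p-1$, the number $\kappa'$ is at least a fixed positive power of $N$. Apply (S) with $\ell=1$, $x_0=d/8$ and $k=a\kappa'$, using Theorem 4.1(v). Here $\theta\asymp\lambda$, so (A.1) gives $x_n/k\ge ca^{1-2p}\ge288$ for small $a$.

For the other direction, apply (D) with $\ell=1$, $x_0=144d$, $\theta=4\lambda$ and $k=A\kappa'$, using Theorem 4.2(iv). Now $x_n/k\le CA^{1-2p}\le1$ for large $A$. Thus $R\asymp\kappa'$.

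*Part (a) for $L=3$.* Theorem 4.1(i),(v) gives $R\ge d/16$, and Theorem 4.2(i),(iv) gives $R\le Cd$.

In the remaining cases $n\ge1$. Set $j=0$ in part (a), so that $d\le N^{1-2^{-j-1}}$ in both parts. Put
$$r=n-j\ge1,\qquad\Lambda_i=\log^{(i)}d .$$
It suffices to show $R\asymp\Lambda_r$, because $\Lambda_r\asymp\log^{(r)}N$ in part (b).

*Lower bound on $R$.* For bounded $d$ this follows from (2.1), so assume that $d$ is large. Fix $0<\varepsilon\le\min\{1/8,2^{-j-1}\}$. In part (b), also require $2^j(1-\alpha+4\varepsilon)<1$. Define
$$k=\frac{\varepsilon\Lambda_r}{128C_1},\qquad\rho_0=\frac18,\qquad b_i=\big\lceil e^{C_1k/\rho_{i-1}^2}\big\rceil,\qquad\rho_i=b_i^{-2}.$$
We claim that $b_i\le\Lambda_{r-i}^{\varepsilon}$ for $1\le i\le r$. For $i=1$, we have $b_1\le2\Lambda_{r-1}^{\varepsilon/2}\le\Lambda_{r-1}^\varepsilon$. If the claim holds for some $i<r$, then $k\le\log\Lambda_{r-i}$ gives
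$$C_1k/\rho_i^2\le C_1\Lambda_{r-i}^{4\varepsilon}\log\Lambda_{r-i}=o(\Lambda_{r-i})\qquad(d\to\infty).$$
Hence $b_{i+1}\le e^{\varepsilon\Lambda_{r-i}}=\Lambda_{r-i-1}^\varepsilon$, which proves the claim.

In particular, $b_i\log(2^d)\le d^{1+\varepsilon}\le N$. Starting from Theorem 4.1(v), we can therefore apply Theorem 4.1(iv) $r$ times. Outside an event of probability $2re^{-Nk}$, the set $K_{r+1}\cap B$ contains at least $2^dd^{-r\varepsilon}\ge2^{d/2}$ points that are $d^{-2\varepsilon}$-separated. Sudakov's inequality, stated as (F3) below, gives
$$\delta(K_{r+1})\ge x_0:=cd^{1-4\varepsilon}.$$
In part (a), $x_0\ge288k$. In part (b), $k=N^{o(1)}$, and (A.1) gives
$$x_j/k\ge N^{1-2^j(1-\alpha+4\varepsilon)-o(1)}\ge288.$$
In either case, (S) with $\ell=r+1$ yields $R\ge c\Lambda_r$.

*Upper bound on $R$.* Let $k=A\Lambda_r$, where $A\ge8\cdot120^2$ is a large constant. Start from the base $V_1$ of Theorem 4.2(iv), and use Theorem 4.2(ii) to construct bases $V_2,V_3,\dots$ of $K_2,K_3,\dots$. Each step succeeds with conditional probability at least $e^{-CNk}$. All these bases have radius at most $12$ and width at most $12\sqrt d$. We claim that
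$$\rho(V_{1+i})\le60\Big(\frac1{\Lambda_{r-i}}+\sqrt{\frac dN}\Big),\qquad1\le i\le r.\tag{B.1}$$
For $i=1$, use (4.2) and $e^{-k/1152}\le e^{-\Lambda_r}\le1/\Lambda_{r-1}$. Suppose (B.1) holds for some $i<r$. Since $\sqrt{d/N}\le1/\lambda\le1/\Lambda_{r-i}$, we may apply (4.2) with $\rho=\min\{12,120/\Lambda_{r-i}\}$. Then
$$e^{-k/(8\rho^2)}\le e^{-\Lambda_{r-i}}\le1/\Lambda_{r-i-1},$$
which proves (B.1) for $i+1$.

Each $V_{1+i}$ is a $C$-Lipschitz image of $[0,1]^i\times B\subset\mathbb R^{i+d}$. For $0<t\le24$ it can be covered by $(C/t)^{d+L}$ balls of radius $t$. Dudley's inequality (F3) and the bound $\log(C/t)\le C/t$ give
$$w(V_{1+i})^2\le Cd\,\rho(V_{1+i}),\tag{B.2}$$
with $C$ independent of $A$.

Suppose first that $d\le N^{1/3}$, so that $r=n$. By (B.1) and (B.2),
$$w(V_{L-2})^2\le C\big(1+d^{3/2}/\sqrt N\big)\le C.$$
Theorem 4.2(i) then gives $R\le Ck$.

Suppose next that $d>N^{1/3}$, and stop the construction at $V_r$. For large $A$,
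$$16\rho(V_r)^2\lambda\le k,\qquad w(V_r)^2\le x_0:=\frac{kd}{4\lambda}.$$
For $r=1$ these inequalities follow from $k\ge A\lambda/3$. For $r\ge2$ they follow from $k\ge A$, since (B.1) and (B.2) give $\rho(V_r)\le C/\lambda$ and $w(V_r)^2\le Cd/\lambda$. With $\theta=4\lambda$, formula (A.1) gives
$$\frac{x_{j+1}}k=\frac N{4\lambda}\Big(\frac dN\Big)^{2^{j+1}}k^{1-2^{j+1}}\le1.$$
As $L-2-r=j+1$, statement (D) with $\ell=r$ yields $R\le Ck$. ∎

## C Proof of Theorem 4.1

We use the following standard facts [10, 11, 12].

**(F1) Gaussian concentration.** If $f$ is $\Lambda$-Lipschitz, then each of the events $f(g)\ge\mathbb Ef+t$ and $f(g)\le\mathbb Ef-t$ has probability at most $e^{-t^2/(2\Lambda^2)}$. If a closed set has Gaussian measure at least $1/2$, then $g$ is within distance $t$ of it with probability at least $1-e^{-t^2/2}$. A standard Gaussian matrix with both dimensions at most $N$ has $\mathbb E\|G\|\le2\sqrt N$. Thus, for $k\ge1$,
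$$P(\|G\|>3\sqrt N)\le e^{-N/2},\qquad P(\|G\|>4\sqrt{Nk})\le e^{-Nk}.\tag{C.1}$$

**(F2) Sudakov–Fernique inequality** [12, Theorem 2.2.3]. If two almost surely bounded Gaussian processes have the same mean function and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, a $\Lambda$-Lipschitz map increases $w$ by a factor of at most $\Lambda$.

**(F3) Sudakov's and Dudley's inequalities.** If $T$ contains a $\rho$-separated set of $M$ points, then $w(T)\ge c\rho\sqrt{\log M}$. If $T$ can be covered by $M(t)$ balls of radius $t$, then $w(T)\le C\int_0^{2\rho(T)}\sqrt{\log M(t)}\,dt$.

**(F4) Symmetrization and contraction.** If $G$ is standard Gaussian with $m$ rows and $T$ is bounded, then
$$\mathbb E\sup_{x\in T}\Big(\frac{m|x|}{\sqrt{2\pi}}-\|\phi(Gx)\|_1\Big)\le2\sqrt m\,w(T).$$
Indeed, with independent signs $\epsilon_i$, symmetrization bounds the left side by $2\mathbb E\sup_x\sum_i\epsilon_i\phi(G_ix)$, and the contraction principle removes $\phi$.

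Put $T=K\cap B$ and $h(y)=\sup_{x\in T}\langle y,x\rangle$. The function $h$ is $1$-Lipschitz, and $\mathbb Eh(g)=\sqrt{\delta(K)}$.

*Proof of (i).* The event $K'=\{0\}$ requires $h(G_i)=0$ for all $N$ independent rows. By (F1), each of these events has probability at most $e^{-\delta(K)/2}$. ∎

*Proof of (ii).* Set $s=\delta/(288k)\ge1$ and $\beta=s/N$. Since $\delta\le N$, we have $\beta\le1/(288k)$. Choose $t$ with $P(g_1>t)=\beta$, and let $\eta_i=\mathbf 1_{\{g_i>t\}}$, where $g$ is independent of $G$. Then
$$\mathbb E[g\mid\eta]=a(\eta-\beta\mathbf 1),\qquad a=\frac{\mathbb E[g_1\mid g_1>t]}{1-\beta}\ge t\ge c\sqrt{\log(ek)}.$$
For $x\in T$, we have $\langle\eta,\phi(Gx)\rangle\ge\langle\eta,Gx\rangle$ and $\langle\mathbf 1,\phi(Gx)\rangle\le\sqrt N\|G\|$. Jensen's inequality therefore gives, for every $G$,
$$w(\phi(GT))\ge a\big(F(G)-\beta\sqrt N\|G\|\big),\qquad F(G):=\mathbb E_\eta h(G^\top\eta).\tag{C.2}$$

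We have $\mathbb E|\eta|^2=s$ and $\mathbb E|\eta|^4\le s+s^2\le2s^2$. Hölder's inequality gives $\mathbb E|\eta|\ge\sqrt{s/2}$. Hence
$$\mathbb EF(G)=w(T)\,\mathbb E|\eta|\ge\sqrt{\delta s/2}.$$
Moreover, $\|\mathbb E\eta\eta^\top\|\le\beta+\beta^2N\le2s^2/N$. For every matrix $A$ it follows that
$$|F(G+A)-F(G)|\le\mathbb E|A^\top\eta|\le s\sqrt{2/N}\,\|A\|_F .$$
By (F1), with probability at least $1-2e^{-Nk}$, both $F(G)\ge\sqrt{\delta s/2}-2s\sqrt k$ and $\|G\|\le4\sqrt{Nk}$ hold. On this event, (C.2) gives
$$w(\phi(GT))\ge a\big(\sqrt{\delta s/2}-6s\sqrt k\big)=\frac{a\delta}{48\sqrt k}.$$
Since $\phi(GT)/\|G\|\subset K'\cap B$, we obtain $\delta(K')\ge c\delta^2\log(ek)/(k\|G\|^2)$, as required. ∎

*Proof of (iii).* Let $\varepsilon$ be a small absolute constant, and take $c_0\le\varepsilon$. Put $s=\lfloor\varepsilon N/k'\rfloor\ge1$. For each $s$-element set $S\subset\{1,\dots,N\}$, let $x_S=\mathbf 1_S/\sqrt s$. Call $S$ and $S'$ *far* if $|S\cap S'|\le s/2$.

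For far sets, the angle between $x_S$ and $x_{S'}$ lies in $[\pi/3,\pi/2]$. Thus
$$P\big(\langle g,x_S\rangle\ge1,\ \langle g,x_{S'}\rangle\le0\big)\ge2\gamma$$
for an absolute constant $\gamma>0$. By Hoeffding's inequality, a standard Gaussian matrix $H$ satisfies
$$|\phi(Hx_S)-\phi(Hx_{S'})|^2\ge\gamma N\tag{C.3}$$
except with probability $e^{-2\gamma^2N}$. There are at most $(e/\varepsilon)^{2\varepsilon N}$ pairs. Let $\mathcal G$ be the closed set of matrices $H$ that satisfy $\|H\|\le3\sqrt N$ and (C.3) for all far pairs. For small $\varepsilon$ and large $N$, it has Gaussian measure at least $1/2$.

By (F1), with probability at least $1-e^{-Nk}$ we can write $G=H+A$ with $H\in\mathcal G$ and $\|A\|_F^2\le2Nk$. Suppose also that $\|G\|^2\le16Nk'$, so that $\|A\|^2\le49Nk'$. For uniformly random $S$, the matrix $\mathbb Ex_Sx_S^\top$ has diagonal entries $1/N$ and equal off-diagonal entries in $[0,s/N^2]$. Hence
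$$\mathbb E_S|Ax_S|^2\le\frac{\|A\|_F^2}N+\frac sN\|A\|^2\le2k+49sk'\le51\varepsilon N .$$
If $102\varepsilon\le\gamma/16$, then at least half of the sets $S$ satisfy $|Ax_S|\le\sqrt{\gamma N}/4$. Call these sets *good*. A good set has $|\phi(Gx_S)|\le4\sqrt N$. By (C.3), two far good sets have images at distance at least $\sqrt{\gamma N}/2$.

For a given $S$, the proportion of sets that are not far from it is at most $2^s(s/N)^{s/2}$. Greedy selection therefore gives at least
$$\frac12\Big(\frac N{4s}\Big)^{s/2}\ge\Big(\frac N{16s}\Big)^{s/2}\ge(ek')^{s/2}$$
pairwise far good sets, provided $\varepsilon\le1/(16e)$. Divide their images by $4\sqrt N$ and apply (F3). This gives $\delta(K')\ge cs\log(ek')$, and $s\ge\varepsilon N/(2k')$ completes the proof. ∎

*Proof of (iv).* We may assume $M\ge b$. Let $X$ be a $b$-element subset of the given points. For large $C_1$, (F3) gives $w(X)\ge5\sqrt k$. Call row $i$ *good for $X$* if
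$$\max_{x\in X}G_ix\ge1\qquad\text{and}\qquad\min_{x\in X}G_ix\le0.$$
By (F1) and symmetry, a row fails to be good with probability at most $2e^{-8k}$. The probability that at least $N/2$ rows fail is at most $2^N(2e^{-8k})^{N/2}\le e^{-2Nk}$. There are at most $M^b\le e^N$ choices of $X$. Hence, with probability at least $1-2e^{-Nk}$, every $X$ has at least $N/2$ good rows and $\|G\|\le4\sqrt{Nk}$.

On this event, the sum of $|\phi(Gx)-\phi(Gx')|^2$ over unordered pairs in any $X$ is at least $N/2$. Some pair in $X$ therefore has images at distance at least $\sqrt N/b$. Consequently, an open ball of radius $\sqrt N/(2b)$ contains the images of fewer than $b$ of the $M$ points. Greedy selection gives $\lceil M/b\rceil$ images that are $\sqrt N/(2b)$-separated. After division by $4\sqrt{Nk}$, they lie in $K'\cap B$ and have separation $1/(8b\sqrt k)$. This is at least $b^{-2}$ for large $C_1$. ∎

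*Proof of (v).* The range $E$ of $G^1$ has dimension $d$ almost surely. Let $T=K_1\cap B$. The identity $z=\phi(z)-\phi(-z)$ gives $E\cap B\subset T-T$. Hence $2w(T)\ge w(E\cap B)\ge\sqrt{d/2}$.

Take a maximal $\frac18$-separated subset of $T$, with $M$ points. The balls of radius $\frac14$ centered at its differences cover $E\cap B$. Comparing volumes in $E$ gives $M^2\ge4^d$. ∎

## D Proof of Theorem 4.2

For a unit vector $u$, let $\Pi$ be the orthogonal projection onto $u^\perp$. Then $Gu$ and $G\Pi$ are independent. We use the elementary bounds $P(g_1\ge t)\ge e^{-C(1+t^2)}$ and $\mathbb E\|g\|_\infty\le2\sqrt\lambda$ in $\mathbb R^N$. If $0\in T$, then $\sup_{x\in T}\langle g,x\rangle$ is nonnegative, and it is unchanged when $T$ is replaced by $[0,1]\cdot T$.

*Proof of (i).* Row $i$ is nonpositive on $K$ if $G_iu\le-2w(V)$ and $\sup_{v\in V}G_iv\le2w(V)$. These two events are independent, and the second has probability at least $1/2$ by Markov's inequality. Multiply over the rows. ∎

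*Proof of (ii).* The event (4.1) has probability at least $e^{-CNk}$. Fix a value of $Gu$ in this event, and define
$$\psi(v)=\big(0,\phi(G_2(u+v)),\dots,\phi(G_N(u+v))\big),$$
$$V'=\Big\{\frac{2t\,\psi(v)}{\sqrt{Nk}}:t\in[0,1],\ v\in V\Big\}.$$
Note that $\psi(0)=0$. We impose four conditions on $G\Pi$, whose failure probabilities sum to less than $1/2$ for large $N$.

First, Markov's inequality gives $\sup_{v\in V}(-G_1v)\le\sqrt{Nk}/2$, except with probability $1/10$. Then $G_1(u+v)\ge\sqrt{Nk}/2$ on $V$. Thus $V'$ is a base of $K'$, with the first coordinate vector $\mathbf e_1$ in the role of $u$.

Second, $\|G\Pi\|\le3\sqrt N$, except with probability $e^{-N/2}$. Since $k\ge36$, the map $2\psi/\sqrt{Nk}$ is then $1$-Lipschitz on $V$. This gives the asserted parametrization of $V'$, the bound $\rho(V')\le\rho$, and, by (F2), the bound $w(V')\le w$.

Third, we have
$$|\psi(v)|\le\sup_{y\in B\cap\mathbb R^N_+}\big(\langle y,Gv\rangle-\sqrt k\langle y,\mathbf 1\rangle\big).$$
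We compare processes as in the usual proof of Chevet's inequality. Since
$$\|yv^\top-y'v'^\top\|_F^2\le2|v-v'|^2+2\rho^2|y-y'|^2,$$
(F2) allows us to replace $\langle y,Gv\rangle$ by $\sqrt2\langle g',v\rangle+\sqrt2\rho\langle g,y\rangle$, with $g,g'$ independent. Therefore
$$\mathbb E\sup_{v\in V}|\psi(v)|\le\sqrt2\,w+\mathbb E\big|\phi(\sqrt2\rho g-\sqrt k\,\mathbf 1)\big|\le\sqrt2\,w+\sqrt N\rho\,e^{-k/(8\rho^2)}.$$
The last step uses $\mathbb E\phi(\sigma g_1-\tau)^2\le\frac12\sigma^2e^{-\tau^2/(2\sigma^2)}$ for $\tau\ge0$. Markov's inequality and $k\ge36$ now give (4.2), except with probability $1/10$.

Fourth, suppose $k\ge16\rho^2\lambda$. For a set $S$ of $s\ge1$ rows, (F1) gives
$$P\Big(\sup_{v\in V}\sum_{i\in S}G_iv>\sqrt s\,w+\frac{s\sqrt k}2\Big)\le e^{-sk/(8\rho^2)}\le N^{-2s}.$$
Except with probability $2/N$, none of these events occurs. Taking $S$ to be the support of $\psi(v)$, we obtain
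$$\|\psi(v)\|_1\le\max_{s\ge0}\Big(\sqrt s\,w-\frac{s\sqrt k}2\Big)=\frac{w^2}{2\sqrt k}.$$
Thus $V'$ lies in the $\ell_1$ ball of radius $w^2/(k\sqrt N)$. It follows that $w(V')\le2\sqrt\lambda\,w^2/(k\sqrt N)$, which is (4.3). ∎

*Proof of (iii).* With probability at least $e^{-CNk}$, all entries of $G_1$ lie in $[\sqrt k,2\sqrt k]$. Let $H$ consist of the remaining rows, and let $\Delta=\{x\ge0:\|x\|_1=1\}$. Then $w(\Delta\cup\{0\})\le2\sqrt\lambda$. By (C.1), (F4) and Markov's inequality, with probability at least $1/2$,
$$\|H\|\le3\sqrt N,\qquad\frac{\|\phi(Hx)\|_1}{\sqrt{N-1}}\ge\frac{\sqrt N|x|}4-40\sqrt k\quad(x\in\Delta).$$
This event is independent of $G_1$. The left side of the last inequality is nonnegative, so the inequality remains true when its right side is divided by $80$.

Put $z(x)=\phi(Gx)$, $f=(0,1,\dots,1)/\sqrt{N-1}$ and $u=(\mathbf e_1+f)/\sqrt2$. For $x\in\Delta$,
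$$\sqrt2\,\langle u,z(x)\rangle\ge\frac{\sqrt k}2+\frac{\sqrt N|x|}{320},\qquad|z(x)|\le2\sqrt k+3\sqrt N|x| .$$
Hence
$$V'=\{0\}\cup\big\{\Pi z(x)/\langle u,z(x)\rangle:x\in\Delta\big\}$$
is a base of $K'$ with radius at most $C$. It is contained in $[0,C/\sqrt k]\cdot\Pi z(\Delta)$. Treating the first coordinate separately and using (F2), we get
$$w(V')\le\frac C{\sqrt k}\,w\big(z(\Delta\cup\{0\})\big)\le\frac C{\sqrt k}\big(\sqrt k+6\sqrt{N\lambda}\big)\le C\sqrt{\frac{N\lambda}k}.$$
∎

*Proof of (iv).* Let $u=\mathbf 1/\sqrt N$. By (C.1), (F4) with $T=B$, and Markov's inequality, with probability at least $1/2$ we have $\|G^1\|\le3\sqrt N$ and
$$\langle u,\phi(G^1x)\rangle\ge\sqrt{N/(2\pi)}-20\sqrt d\ge\sqrt N/4\qquad(|x|=1),$$
provided $c_0$ is small. By homogeneity, $V_1=\{4\Pi\phi(G^1x)/\sqrt N:|x|\le1\}$ is then a base of $K_1$. The map defining it is $12$-Lipschitz and fixes the origin. The bounds on radius and width follow, the latter by (F2). ∎

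## E Proof of Theorem 4.3

By Theorem 3.1, $P(\mathfrak J)\ge e^{-A_0N\kappa}$ for a constant $A_0$. Put $k=(A_0+2)\kappa$, $\theta=c_1\log(ek)$ and $x_0=\theta N/k$, and let $x_i$ be given by (A.1). By (A.2), $x_{L-4}\ge ck$. The recursion then shows that $x_i/k\to\infty$ for every $i<L-4$.

Fix $\ell_0\in\{2,\dots,L-2\}$ and a small constant $\tau\in(0,1/2)$. Consider the event
$$E_{\ell_0}=\{\|G^{\ell_0}\|^2\le16\tau Nk\}.$$
We repeat the argument of Appendix A that gives the successive bounds $\delta(K_\ell)\ge x_{\ell-2}$. Each application of Theorem 4.1(ii) is valid, because $x_i\ge288k$ for $i<L-4$.

On $E_{\ell_0}$, the bound at layer $\ell_0$ improves by a factor of at least $1/(2\tau)$. For $\ell_0\ge3$, this comes from the last factor in Theorem 4.1(ii). For $\ell_0=2$, it comes from Theorem 4.1(iii) with $k'=\tau k$, since $\log(e\tau k)\ge\frac12\log(ek)$ for large $N$. Each later step squares this factor.

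Consequently, outside an event of probability $2(L-3)e^{-Nk}$, the event $E_{\ell_0}$ implies
$$\delta(K_{L-2})\ge\frac{ck}{2\tau}\ge2k,$$
if $\tau$ is small enough. Theorem 4.1(i) gives $P(\mathfrak J\cap E_{\ell_0})\le2Le^{-Nk}$. Also, $P(\|G^{\ell_0}\|^2>16Nk)\le e^{-Nk}$ by (C.1).

Sum over $\ell_0$ and divide by $P(\mathfrak J)$. The conditional probability that some $\|G^{\ell_0}\|^2$ lies outside $[16\tau Nk,16Nk]$ is at most $3L^2e^{-2N\kappa}\le e^{-N\kappa}$. Since $\|W^\ell\|^2=2\|G^\ell\|^2/N$, the theorem follows. ∎
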